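# Object-Creating Views by Example: The Exact Complexity of Equivalence up to Identifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that learns a view from examples can vouch for its answer only when all remaining candidates are equivalent. For views that create object identifiers with Skolem functions, this means that the outputs agree on every finite source, up to a renaming of identifiers. In 1991 Hull and Yoshikawa left open whether this is decidable for nonrecursive views without negation. We determine the exact complexity. With constants allowed in rules, the problem is EXPSPACE-complete for unions of conjunctive rules and 2EXPSPACE-complete for nonrecursive programs, with or without inclusion dependencies on the source. A single key constraint makes it undecidable. We also construct the examples a learner needs. For unions of conjunctive rules over unconstrained sources, when each object is displayed with the source values it is built from, examples of doubly exponential size always suffice to separate inequivalent views, and are sometimes necessary.

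## 1. Introduction

An integrated database usually contains entities that none of its sources names, such as a family, an offer or a group of reviews. Mapping languages create identifiers for such entities with Skolem functions. The user cares about which identifiers are shared and how they are linked, and not about how they are spelled.

The SPHINX system of Barbançon and Miranker [5] learns a view by asking a user to accept or reject examples. It knows when to stop: once it converges, no expert has to check the result. SPHINX handles select-project-join views, and its authors list Skolem functions, disjunction and DAG-shaped outputs as open. Its guarantee also concerns the current source only, so an update may restart the dialogue. We ask what it takes to certify convergence for views with all three features, on all present and future sources.

Consider two views over a list of products. A line with two heads abbreviates two rules.

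```
P:  Match(f(x,y),f(y,x)), Match(g(x,y),g(y,x))  <-  Product(x), Product(y)
    Match(h(x),k(x)),     Match(k(x),h(x))      <-  Product(x)

Q:  Match(f(x,y),g(x,y)), Match(g(x,y),f(x,y))  <-  Product(x), Product(y)
    Match(h(x),h(x)),     Match(k(x),k(x))      <-  Product(x)
```

Figure 1 – Two Equivalent Views

On $n$ products, each view outputs $n^2$ matched pairs of objects and $2n$ objects matched with themselves. No example will ever separate them. Yet no renaming of function symbols or arguments turns one into the other. On two products $a$ and $b$, there is not even an isomorphism that treats them symmetrically. Exchanging them sends $f(a,b)$ to its partner in $P$, and sends no object to its partner in $Q$.

We show that an ordering of the values is all that is missing. Whenever two unions of conjunctive rules are equivalent, a finite table translates the identifiers of one into those of the other. To translate an identifier, one sorts the source values inside it, evaluates a fixed set of conjunctive queries on them, and looks up the answer. The existence of the table is a problem about permutation groups, and solving it gives an optimal decision procedure. The proof also builds explicit sources on which to question the user.

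Section 2 discusses earlier work. Section 3 defines views and equivalence. Section 4 introduces translation tables and constructs the test sources, and Section 5 shows that both characterize equivalence. Section 6 gives the complexity bounds and the undecidability result for keys. Section 7 returns to learning by example, and Section 8 concludes. The longer proofs are collected in the Appendix.

## 2. Related Work

Comparing outputs up to a renaming of identifiers goes back to Abiteboul and Kanellakis [2]. Hull and Yoshikawa [17] studied the resulting *obscured equivalence* for their language ILOG [16]. They proved it undecidable with negation or recursion, proved it decidable under a restriction called isolated identifier creation, and left the general nonrecursive case open. Bonifati, Nutt, Torlone and Van den Bussche [9] describe this as a long-standing open question. They prove NP-completeness for a single rule containing a single occurrence of a function symbol. To our knowledge, no decision procedure for the general case has been published.

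Other results restrict the sources or the comparison. Bojańczyk and Klin [7] decide equivalence up to isomorphism for first-order interpretations between trees of bounded height, and between classes of graphs of bounded tree-depth. Boneva et al. [8] decide equivalence of graph transformations with a fixed node constructor for each label, so that identifiers are not renamed. Chen and Mengel [11] characterize when two conjunctive queries always have the same number of answers.

Our proofs borrow several ideas. Lemma 2 uses Lovász's theorem on homomorphism counts [20], together with the known fact that duplicating values produces polynomial counts [7,9,13]. Our tables resemble the canonical functions of [6], and describing tuples by fragments of queries follows the homogenization method used in [15]. Canonical functions are normally obtained from Ramsey theorems, whose witnesses are enormous. We use instead the chromatic subdivision of distributed computing [14], built in stages as in [19]. The alternating product in Lemma 5 is a noncommutative relative of the "cogs" of [12], and Lemma 3 is in the spirit of the locally tree-like constructions of [4,15].

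The algorithm relies on Babai, Luks and Seress [3], through a reduction of the kind used for graphs with small color classes [21]. The lower bounds combine error-detecting queries [10], the encoding of reachability by isomorphism [24], and the use of functional dependencies to simulate computations [1].

## 3. Views with Object Identifiers

### 3.1 Views and Equivalence

We fix an infinite set of *values*. A *source* is a finite set of relational facts over values, all relations having positive arity. An *inclusion dependency* requires the projection of one relation on a list of distinct columns to be contained in such a projection of a second relation, possibly the same one. We are given a finite, possibly empty, set $\Sigma$ of inclusion dependencies. Sources that satisfy $\Sigma$ are *legal*. A union of legal sources is legal.

**Definition:** *View, Flat View*

A *rule* has a head atom and a possibly empty set of body atoms. The arguments of body atoms are variables and values. The head may also contain terms built with function symbols, and each of its variables occurs in the body. Values occurring in rules are called *constants*.

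A *view* $P$ is a finite nonrecursive set of rules defining non-source relations, some of which are designated as *target* relations. Its output $P(I)$ is the set of target facts derived from the source $I$, distinct terms being treated as distinct. A view is *flat* if bodies use only source relations, heads use only target relations, and function symbols are not nested.

**Definition:** *Object, Equivalence*

An *object* of $P(I)$ is an argument of one of its facts that is not a value. An *isomorphism* from $P(I)$ to $Q(I)$ is a bijection between their objects which, together with the identity on values, maps $P(I)$ onto $Q(I)$. Views $P$ and $Q$ are *equivalent* if $P(I)$ and $Q(I)$ are isomorphic for every legal $I$.

The *size* of a rule or view is its number of symbol occurrences. The first lemma lets us concentrate on flat views.

**Lemma 1:**
A view of size $n$ can be converted, in time $2^{2^{\mathrm{poly}(n)}}$, into an equivalent flat view whose rules each have size $2^{\mathrm{poly}(n)}$.

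### 3.2 Supports

Fix a finite set $\mathcal H$ of flat views, with $r$ rules in all, each of size at most $s$, where $s\ge2$. Let $P,Q\in\mathcal H$. Let $C$ be the set of constants of $\mathcal H$, and call all other values *ordinary*.

**Definition:** *Support, Local Isomorphism*

The *support* of a value, object or fact is the set of ordinary values occurring in it. An isomorphism is *local* if it maps each object to an object with the same support.

Every output fact has a support of at most $s$ values.

### 3.3 Scope of the Language

Flat views are unions of conjunctive rules with Skolem terms. General views are, up to syntax, the nonrecursive ILOG programs with constants and without negation. Objects may be shared between rules, and the output may be an arbitrary graph. Rule bodies contain no inequalities.

Our sources are relational, but unordered documents like those of [5] can be accommodated. Suppose that the element types form a tree, that each type has fixed text fields, and that each element has one or more children of each child type. Take one unconstrained relation, with an identifier column for every type and a column for every text field. Let each row create one element of each type $e$, namely $f_e$ applied to the columns of $e$ and of its ancestors, together with its text and parent facts. The result is always a conforming collection of documents. Every such collection arises, by using one row for each consistent choice of one element per type. Prefixing these rules to two views therefore reduces their equivalence on such collections, with element identities hidden, to our problem.

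## 4. Translation Tables and Test Sources

### 4.1 Feature Vectors

SPHINX describes an example by the predicates it satisfies. We do the same with a larger set of predicates.

**Definition:** *Fragment*

A *fragment* is a subset of the body of a rule of $\mathcal H$, with some variables replaced by values. It is *over* $D$ if its ordinary values lie in $D$. It *holds* in $I$ if some assignment to its remaining variables sends all its atoms into $I$.

**Definition:** *Feature Vector*

A *list* is a sequence $\bar a=(a_1,\dots,a_j)$ of distinct ordinary values, with $0\le j\le s$. Reserve ordinary values $\#1,\dots,\#s$ to name positions. A *feature* of arity $j$ is a fragment over $\{\#1,\dots,\#j\}$. The *feature vector* $FV(I,\bar a)$ records $j$ and, for each feature of arity $j$, whether it holds in $I$ when each $\#i$ is replaced by $a_i$. The entries of $\bar a$ need not occur in $I$.

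A vector is *possible* if it equals $FV(I,\bar a)$ for some legal $I$ and some list $\bar a$. For a set $R$ of positions, $\tau=FV(I,\bar a)$ determines the vector $\tau|R$ of the sublist $\bar a|R$. Positions are always renumbered in increasing order after a restriction. We call $\tau|\emptyset$ the *base* of $\tau$.

### 4.2 Translation Tables

Take the objects and facts of $P(I)$ whose supports lie in $\bar a$, and rename each $a_i$ to $\#i$. The result depends only on $\tau=FV(I,\bar a)$, and we call it $P_\tau$. Indeed, a given object or fact is produced exactly when it matches a head term or a head, and the correspondingly instantiated body holds. That body is a fragment over $\bar a$.

Let $\mathrm{Iso}(\tau)$ be the set of support-preserving bijections from the objects of $P_\tau$ to those of $Q_\tau$ that map the facts of $P_\tau$ onto those of $Q_\tau$. Each $\alpha\in\mathrm{Iso}(\tau)$ restricts to some $\alpha|R\in\mathrm{Iso}(\tau|R)$. The set $\mathrm{Iso}(\tau)$ is closed under the operation $\alpha\beta^{-1}\gamma$, and this operation commutes with restriction.

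**Definition:** *Translation Table*

A *translation table* from $P$ to $Q$ chooses $\theta_\tau\in\mathrm{Iso}(\tau)$ for every possible $\tau$, so that $\theta_\tau|R=\theta_{\tau|R}$ for all $R$.

For Figure 1, and products $a<b$, one table sends $f(a,b),f(b,a),g(a,b),g(b,a)$ to $f(a,b),g(a,b),f(b,a),g(b,a)$, respectively. It also exchanges $f(a,a)$ with $h(a)$, and $g(a,a)$ with $k(a)$.

### 4.3 Building the Test Sources

A local isomorphism may treat two lists with the same vector differently, so it need not yield a table. We would like a source in which each vector occurs only once. Merging lists with equal vectors, however, creates new matches of fragments. We therefore merge them formally, and then subdivide the result until those matches disappear.

Fix a possible vector $\varepsilon$ of arity 0.

**Definition:** *Cell, Pattern*

A *cell* is a pair $e=(\tau,\bar a)$, where $\tau$ is a possible vector with base $\varepsilon$, and $\bar a$ is a sequence of symbols, called *points*, with one entry for each position of $\tau$. Its *subcells* are the cells $e|R=(\tau|R,\bar a|R)$. A *pattern* is a finite set of cells closed under taking subcells.

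**Definition:** *Subdivision*

Let $e$ be a cell of arity $j$, and let $V_0\subsetneq\dots\subsetneq V_l=\{1,\dots,j\}$, with $l\ge0$. The cell $e[V_0,\dots,V_l]$ has the same vector as $e$, and the same points at the positions in $V_0$. At each position $i\in V_h\setminus V_{h-1}$ it has the new point
$$(\,e|V_h,\ \text{rank of } i \text{ in } V_h\,).$$
The *subdivision* $E'$ of a pattern $E$ consists of all cells $e[V_0,\dots,V_l]$ with $e\in E$ and $V_0=\emptyset$, and all their subcells. New points are regarded as distinct from the points of $E$.

For instance, a cell $e$ of arity 2 becomes a zigzag of three cells, with points $(a',(e,2))$, $((e,1),(e,2))$ and $((e,1),b')$. Here $a'=(e|\{1\},1)$ and $b'=(e|\{2\},1)$. Within any cell of $E'$ the points are distinct, since they differ in the arity of their first component or in their rank.

**Algorithm-1.** Generate the test source $T_\varepsilon$

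- Let $E_0$ contain the cell $(\tau,(*,\dots,*))$ for every possible $\tau$ with base $\varepsilon$.
- Let $E_{i+1}$ be the subdivision of $E_i$, for $i=0,\dots,s$. Regard the points of $E_{s+1}$ as ordinary values.
- For each $e=(\tau,\bar a)\in E_{s+1}$, choose a legal source $K_e$ with $FV(K_e,\bar a)=\tau$. Rename its ordinary values outside $\bar a$ to be *private*: they are not points, and they occur in no other $K_{e'}$.
- Return $T_\varepsilon=\bigcup_e K_e$.

## 5. Correctness

### 5.1 Isomorphisms Can Be Made Local

An isomorphism may pair objects built from unrelated values. By Lemma 2, equivalent views never need this freedom. Its proof compares the two outputs on sources in which the values have been duplicated different numbers of times.

**Lemma 2:**
If $P$ and $Q$ are equivalent, then $P(I)$ and $Q(I)$ are locally isomorphic for every legal $I$.

### 5.2 The Test Sources Have the Intended Vectors

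**Definition:** *Realizable*

A set of cells is *realizable* if there are a legal source $J$ with $FV(J,())=\varepsilon$, and a map $g$ from points to ordinary values, with the following property: for each cell $(\tau,\bar a)$ of the set, $g\bar a$ is a list and $FV(J,g\bar a)=\tau$. A pattern is *$n$-realizable* if every set of at most $n$ of its cells is realizable.

Each subdivision allows one more cell to be realized. Since a fragment has at most $s$ atoms, $s+1$ rounds are enough.

**Lemma 3:**
If $E$ is $n$-realizable, then $E'$ is $(n+1)$-realizable.

**Lemma 4:**
For every $(\tau,\bar a)\in E_{s+1}$, we have $FV(T_\varepsilon,\bar a)=\tau$.

### 5.3 Undoing a Subdivision

**Definition:** *Labeling*

A *labeling* of a pattern assigns to each cell $e=(\tau,\bar a)$ an element $x(e)\in\mathrm{Iso}(\tau)$, so that $x(e)|R=x(e|R)$ for all $R$.

A label for a cell can be assembled from the labels of its parts, by composing them alternately forwards and backwards.

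**Lemma 5:**
If $E'$ has a labeling, then so has $E$.

### 5.4 Characterization of Equivalence

**Theorem 1:**
For flat views $P,Q\in\mathcal H$ and any finite set $\Sigma$ of inclusion dependencies, the following are equivalent.

(a) $P$ and $Q$ are equivalent.

(b) $P(I)$ and $Q(I)$ are locally isomorphic for every legal $I$.

(c) $P(T_\varepsilon)$ and $Q(T_\varepsilon)$ are locally isomorphic for every possible $\varepsilon$ of arity 0.

(d) There is a translation table from $P$ to $Q$.

*Proof:* Lemma 2 gives (a)⇒(b). Test sources are legal, so (b)⇒(c).

Assume (c). By Lemma 4, restricting a local isomorphism to the list of each cell gives a labeling of $E_{s+1}$. Applying Lemma 5 repeatedly gives a labeling of $E_0$, which has exactly one cell for each possible vector with base $\varepsilon$. Restriction does not change the base, so these labelings, for all $\varepsilon$, form a translation table.

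Assume (d), and let $I$ be legal. Order the ordinary values. Map each object using $\theta_{FV(I,\bar a)}$, where $\bar a$ lists its support in increasing order. This is a bijection between the objects of $P(I)$ and $Q(I)$ with any given support. By compatibility with restriction, it agrees with $\theta_{FV(I,\bar a)}$ on all objects whose support is contained in an increasing list $\bar a$. The support of every fact of either output is such a list. Hence the bijection maps $P(I)$ onto $Q(I)$. ■

## 6. The Complexity of Equivalence

### 6.1 Finding a Table

A table can have doubly exponentially many entries, so guessing one would take nondeterministic doubly exponential time. The candidate tables form a permutation group, and this allows a better bound.

**Lemma 6:**
The existence of a translation table can be decided in space polynomial in $(rs)^{s^2}$ and the length of the input, which includes $\Sigma$.

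### 6.2 Encoding Reachability

Although views are nonrecursive, an isomorphism has to preserve paths of any length. This is the origin of our lower bounds.

**Definition:** *Graph Specification*

A *graph specification* is a view with target relations Edge, Start and Goal, together with a finite set of rule bodies called *errors*. Edge is binary, and Start and Goal are unary. These three relations occur in no body, and all their arguments are unnested function terms. Function symbols occur nowhere else. A source is a *witness* if no error holds, and an undirected Edge-path joins a Start object to a Goal object.

**Lemma 7:**
From a graph specification one can compute, in polynomial time, views $P$ and $Q$ whose outputs are not isomorphic on any witness, and are locally isomorphic on every other source. If the specification is flat, so are $P$ and $Q$.

### 6.3 The Bounds

In the next theorem, the schemas and dependencies are part of the input.

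**Theorem 2:**
Equivalence under inclusion dependencies is EXPSPACE-complete for flat views and 2EXPSPACE-complete for general nonrecursive views. Both lower bounds hold with no dependencies, using constants in the rules.

Theorem 1 depends on duplicating values and taking unions of sources. Keys forbid both operations, and this restriction cannot be removed.

**Theorem 3:**
It is undecidable whether two flat views have isomorphic outputs on all finite sources that satisfy a given key. This holds for a single binary source relation whose first column is the key.

## 7. Learning by Example

SPHINX displays an output row next to the source data that produced it. The counterpart for objects is to display each one with its support.

**Definition:** *Annotated Question*

An *annotated question* shows a source satisfying the given constraints and a proposed output, in which every object is anonymous but labeled with a support. The user accepts if the proposal is locally isomorphic to the output of the intended view.

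By Theorem 1, equivalent views in $\mathcal H$ answer all such questions alike under inclusion dependencies. The answers thus do not depend on how the intended view is written.

**Theorem 4:**
Suppose there are no dependencies.

(a) If the flat views in $\mathcal H$ have total size $n$, the test sources can be chosen with $2^{2^{\mathrm{poly}(n)}}$ facts. Any two inequivalent views in $\mathcal H$ are separated by an annotated question on one of them.

(b) For every $n\ge2$ there are two inequivalent flat views of size $\mathrm{poly}(n)$ whose outputs are locally isomorphic on all sources with fewer than $2^{2^n-1}$ facts.

**Algorithm-2.** Learn a view from the candidates $\mathcal H$

- Generate all test sources.
- While two remaining candidates have outputs that are not locally isomorphic on some test source, submit one of these outputs as an annotated question. Discard the candidates that disagree with the answer.

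**Theorem 5:**
Let the intended view belong to a given finite set $\mathcal H$ of flat views.

(a) Under inclusion dependencies, Algorithm-2 stops after at most $|\mathcal H|-1$ questions. The remaining candidates are exactly those equivalent to the intended view.

(b) Under one key constraint, no algorithm can always ask finitely many annotated questions and then return a view equivalent to the intended one, even when $|\mathcal H|=2$.

*Proof:* (a) Possible vectors can be recognized (see the proof of Lemma 6), and each $K_e$ can be found by enumeration, so the algorithm is effective. Each question discards a candidate. By Theorem 1(b), no candidate equivalent to the intended view is discarded. By Theorem 1(c), all survivors are equivalent.

(b) Run such an algorithm on the views $P,Q$ from the proof of Theorem 3, answering according to $P$. If $Q$ would answer some question differently, its source is a witness, and the views are inequivalent by Lemma 7. Otherwise the run is also a valid run for $Q$, so the returned view is equivalent to both. This would decide the problem shown undecidable in that proof. ■

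## 8. Conclusion

A convergence guarantee of the kind offered by SPHINX can be given for finite sets of unions of conjunctive rules with Skolem functions, and it then holds on every source satisfying the given inclusion dependencies. Equivalence of such views is always explained by a finite translation table. Deciding it is EXPSPACE-complete, and 2EXPSPACE-complete for the nonrecursive programs of Hull and Yoshikawa with constants. Under arbitrary keys, no such guarantee is possible.

Our upper bound on example size is for annotated questions. Without annotations, Theorem 2 still detects convergence, and a separating source can be found by enumeration, but we have not proved an elementary bound on its size. We also leave open rule bodies with regular path expressions, and the classification of the key constraints that preserve decidability.

## Bibliography

[1] Abiteboul S., R. Hull: Data Functions, Datalog and Negation. SIGMOD 1988.

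[2] Abiteboul S., P. Kanellakis: Object Identity as a Query Language Primitive. JACM 45(5) (1998).

[3] Babai L., E. Luks, Á. Seress: Permutation Groups in NC. STOC 1987.

[4] Bárány V., G. Gottlob, M. Otto: Querying the Guarded Fragment. LMCS 10(2) (2014).

[5] Barbançon F., D. Miranker: SPHINX: Schema Integration by Example. University of Texas at Austin, 2002.

[6] Bodirsky M., M. Pinsker, T. Tsankov: Decidability of Definability. Journal of Symbolic Logic 78(4) (2013).

[7] Bojańczyk M., B. Klin: Polyregular Functions on Unordered Trees of Bounded Height. POPL 2024.

[8] Boneva I., B. Groz, J. Hidders, F. Murlak, S. Staworko: Static Analysis of Graph Database Transformations. PODS 2023.

[9] Bonifati A., W. Nutt, R. Torlone, J. Van den Bussche: Mapping-Equivalence and Oid-Equivalence of Single-Function Object-Creating Conjunctive Queries. VLDB Journal 25(3): 381-397 (2016).

[10] Chaudhuri S., M. Vardi: On the Equivalence of Recursive and Nonrecursive Datalog Programs. JCSS 54(1) (1997).

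[11] Chen H., S. Mengel: Counting Answers to Existential Positive Queries: A Complexity Classification. PODS 2016.

[12] Ghosh A., P. Hofman, S. Lasota: Solvability of Orbit-Finite Systems of Linear Equations. LICS 2022.

[13] Goodall A., J. Nešetřil, P. Ossona de Mendez: Strongly Polynomial Sequences as Interpretations. Journal of Applied Logic 18 (2016).

[14] Herlihy M., N. Shavit: The Topological Structure of Asynchronous Computability. JACM 46(6) (1999).

[15] Hubička J., J. Nešetřil: All Those Ramsey Classes. Advances in Mathematics 356 (2019).

[16] Hull R., M. Yoshikawa: ILOG: Declarative Creation and Manipulation of Object Identifiers. VLDB 1990: 455-468.

[17] Hull R., M. Yoshikawa: On the Equivalence of Database Restructurings Involving Object Identifiers. PODS 1991.

[18] Johnson D., A. Klug: Testing Containment of Conjunctive Queries under Functional and Inclusion Dependencies. JCSS 28(1) (1984).

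[19] Kozlov D.: Chromatic Subdivision of a Simplicial Complex. Homology, Homotopy and Applications 14(2) (2012).

[20] Lovász L.: Operations with Structures. Acta Math. Acad. Sci. Hungar. 18 (1967).

[21] Luks E.: Parallel Algorithms for Permutation Groups and Graph Isomorphism. FOCS 1986.

[22] Minsky M.: Computation: Finite and Infinite Machines. Prentice-Hall, 1967.

[23] Rosati R.: On the Finite Controllability of Conjunctive Query Answering in Databases under Open-World Assumption. JCSS 77(3) (2011).

[24] Torán J.: On the Hardness of Graph Isomorphism. SIAM Journal on Computing 33(5) (2004).

## Appendix

We use the following published results.

- **Homomorphism counts [20].** Two finite relational structures are isomorphic if every finite structure has the same number of homomorphisms into each.
- **Stabilizers [3].** Given generators of a permutation group and a set of points, generators of the subgroup fixing each of these points can be computed in NC, and hence in polylogarithmic space.
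- **Inclusion dependencies [18,23].** The chase of a source $K$ under $\Sigma$ is a possibly infinite superset of $K$ satisfying $\Sigma$. Every homomorphism from $K$ to a legal source extends to the chase. Whether a conjunctive query holds in the chase is decidable in polynomial space. If each of finitely many conjunctive queries fails in the chase, then they all fail in some finite legal superset of $K$.
- **Counter machines [22].** It is undecidable whether a deterministic two-counter machine halts when started with zero counters.

### Lemma 1

*Proof:* Unfold the relations in dependency order. Replace each non-source body atom, in all possible ways, by the body of an already unfolded rule with fresh variables, and equate the arguments of the atom with those of that rule's head.

Variables of unfolded rules occur in source atoms, so they range over values only. Two of their terms are therefore equal exactly when they have the same tree of function symbols and equal corresponding leaves. The equations thus either fail, in which case the rule is dropped, or are solved by identifying leaves and substituting for the variables of the rule being unfolded.

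Each of the at most $n$ levels multiplies the rule size by $O(n)$, and takes a bound $N$ on the number of rules to $O(nN^n)$. Finally, replace each maximal function term by a new symbol for its tree, applied to its leaves. This renames objects injectively. ■

### Lemma 2

*Proof:* Let $d_1,\dots,d_m$ be the ordinary values of $I$. Take disjoint infinite sets $\Omega_1,\dots,\Omega_m$ of ordinary values with $d_i\in\Omega_i$, and let $\Omega$ be their union. For $W\subseteq\Omega$, let $I(W)$ consist of all facts over $W\cup C$ that become facts of $I$ when each $\Omega_i$ is collapsed to $d_i$.

Call $W$ *full* if it is finite and meets every $\Omega_i$. For full $W$ the source $I(W)$ is legal, since a fact of $I$ witnessing an inclusion can be lifted column by column. The *profile* of a finite $W$ is $\bar n=(|W\cap\Omega_i|)_{i\le m}$.

Let $\Gamma$ be the group of permutations of $\Omega$ that preserve each $\Omega_i$. A *system* is a $\Gamma$-invariant structure with finitely many relations, whose elements are values of $\Omega\cup C$ or unnested terms over these values, using finitely many function symbols. For a system $X$, let $X[W]$ be the substructure induced on the elements with support in $W$. It is finite when $W$ is. Systems $X,Y$ are *alike* if $X[W]\cong Y[W]$, as abstract structures, for every full $W$.

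*Claim.* Let $X,Y$ be alike, and let $j\le m$. Add to each a unary relation $M_j$ containing the elements whose support avoids $\Omega_j$. The resulting systems are alike.

To prove the claim, fix a finite structure $F$ in the signature of $X$, and a subset $U$ of its elements. For a map $u:U\to X$, let $S$ be the union of the supports of its images, and let $\bar k$ be the profile of $S$.

Classify the homomorphisms $F\to X$ that extend $u$ by the set $Z$ of values outside $S$ in the supports of their images. The size of $Z$ is bounded. The number of extensions with a given $Z$ is finite. It depends only on the profile $\bar z$ of $Z$, because permutations in $\Gamma$ that fix $S$ pointwise also fix $u$. Call this number $c_{\bar z}$. For finite $W\supseteq S$ with profile $\bar n$, the number of extensions into $X[W]$ is then the value of the polynomial
$$p_u(\bar n)=\sum_{\bar z}c_{\bar z}\prod_i\binom{n_i-k_i}{z_i}.$$

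This polynomial depends only on the $\Gamma$-orbit $O$ of $u$, so we also write $p_O$. There are finitely many orbits. For every finite $W$, full or not, the number of maps in $O$ with image in $X[W]$ is a polynomial $N_O(\bar n)$, namely a constant multiple of $\prod_i\binom{n_i}{k_i}$. Put
$$\Phi_X(\bar n,\bar n')=\sum_O N_O(\bar n)\,p_O(\bar n').$$
For finite sets $W\subseteq W'$ with profiles $\bar n,\bar n'$, this polynomial counts the homomorphisms $F\to X[W']$ that send $U$ into $X[W]$. Define $\Phi_Y$ in the same way.

Let $\Delta$ be the product of the differences $p-p'$ over all pairs of distinct polynomials among the $p_O$ of $X$ and $Y$. It is a nonzero polynomial. Take a full $W$ whose profile satisfies $\Delta(\bar n)\ne0$, and an isomorphism $\theta:X[W]\to Y[W]$. For each $u:U\to X[W]$, the maps $u$ and $\theta u$ have equally many extensions, so $p_u(\bar n)=p_{\theta u}(\bar n)$. Since $\Delta(\bar n)\neq0$, it follows that $p_u=p_{\theta u}$ *as polynomials*. Summing over $u$ gives $\Phi_X(\bar n,\bar n')=\Phi_Y(\bar n,\bar n')$ for all $\bar n'$.

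Thus $\Delta(\bar n)\,(\Phi_X-\Phi_Y)(\bar n,\bar n')$ vanishes at all positive integer points. It is therefore the zero polynomial, and $\Phi_X=\Phi_Y$.

Now let $W'$ be full, and evaluate this identity at the profiles of $W=W'\setminus\Omega_j$ and $W'$. The two sides count the homomorphisms from $(F,U)$ into $(X[W'],M_j)$ and into $(Y[W'],M_j)$. As $(F,U)$ was arbitrary, Lovász's theorem proves the claim.

We apply the claim to $X=P(I(\Omega))$ and $Y=Q(I(\Omega))$. Their elements are the arguments of their facts. We add one unary relation marking the values, and one marking each constant.

For full $W$ we have $X[W]=P(I(W))$. One inclusion is monotonicity. For the other, map each $\Omega_i$ into $W\cap\Omega_i$, fixing $W$ and $C$ pointwise. This map sends $I(\Omega)$ into $I(W)$, and hence $X$ into $P(I(W))$. It fixes all elements and facts with support in $W$. The same holds for $Y$, so $X$ and $Y$ are alike by the equivalence of $P$ and $Q$.

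Apply the claim for $j=1,\dots,m$ in turn, and take $W=\{d_1,\dots,d_m\}$. We obtain an isomorphism of structures from $P(I)$ to $Q(I)$ that preserves every $M_j$, and hence preserves supports. It also preserves the marks on values and constants, so it fixes every value. ■

### Lemma 3

*Proof:* We first prove an extension property. Let $J$ be legal, let $D$ be a finite set of ordinary values, and let $\bar a$ be a list in $D$ with $FV(J,\bar a)=\tau|R$, where $\tau$ is possible. We claim that there are a legal $J'$ and a list $\bar b$ such that $\bar b|R=\bar a$, $FV(J',\bar b)=\tau$, and every list in $D$ has the same vector in $J'$ as in $J$.

Choose a legal $K$ and a list $\bar b$ with $FV(K,\bar b)=\tau$. Rename so that $\bar b|R=\bar a$, and so that all other ordinary values of $K$ and $\bar b$ are new, that is, outside $J$ and $D$. Put $J'=J\cup K$.

Suppose that a fragment $\varphi$ over $D$ holds in $J'$ by an assignment $h$. Take the atoms that $h$ sends outside $J$, and substitute the images of those variables that $h$ sends into $\bar a$ or $C$. The result is a fragment over $\bar a$ that holds in $K$. It therefore holds in $J$. Its remaining variables were sent to new values, so they occur in none of the other atoms of $\varphi$. Reassigning them shows that $\varphi$ holds in $J$. With $J$ and $K$ exchanged, the same argument shows that a fragment over $\bar b$ that holds in $J'$ holds in $K$. The converse implications are monotonicity, so the extension property follows.

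Now take at most $n+1$ cells of $E'$. Realizing a cell realizes its subcells, so we may assume that each has the form $e[\emptyset,V_1,\dots,V_l]$. Call $e$ its *parent*. We use induction on the sum of the arities. If the sum is zero, any legal source with vector $\varepsilon$ will do. Otherwise there are two cases.

*Case 1: two of the cells have the same parent.* There are then at most $n$ parents, and some $(J,g)$ realizes them. Send each new point $(e,i)$ to the $i$-th point of $e$. This takes each of our cells to its parent, and composing with $g$ realizes the cells.

*Case 2: the parents are distinct.* Choose a cell $t=e[\emptyset,V_1,\dots,V_l]$ of largest arity. Its points at the positions in $V_l\setminus V_{l-1}$ have first component $e$. The first component of any point in another of our cells is a subcell of that cell's parent. It either has smaller arity than $e$ or is that parent itself, so it differs from $e$. These points of $t$ thus occur nowhere else.

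Replace $t$ by $t|V_{l-1}$, which has the same form with parent $e|V_{l-1}$. By induction, some $(J,g)$ realizes the resulting set. The extension property, with $D$ the image of $g$ on the points of that set, supplies images for the removed points. ■

### Lemma 4

*Proof:* The pattern $E_0$ is 0-realizable, so $E_{s+1}$ is $(s+1)$-realizable by Lemma 3. Let $e=(\tau,\bar a)\in E_{s+1}$. Since $K_e\subseteq T_\varepsilon$, every feature that is true in $\tau$ holds of $\bar a$ in $T_\varepsilon$.

Conversely, let a fragment $\varphi$ over $\bar a$ hold in $T_\varepsilon$ by an assignment $h$. Allocate each atom to a cell $t$ such that $K_t$ contains its image. At most $s$ cells are used. Let $(J,g)$ realize them together with $e$, and let $g$ fix $C$.

For each cell $t$ used, take its atoms and substitute the images of the variables that $h$ sends to non-private values. This gives a fragment $\psi_t$ over the list of $t$ that holds in $K_t$. Hence $g(\psi_t)$ holds in $J$. Different fragments $\psi_t$ share no remaining variables, since those were sent to private values. Their satisfying assignments in $J$, together with $g\circ h$ on the substituted variables, show that $g(\varphi)$ holds in $J$. As $FV(J,g\bar a)=\tau$, the feature corresponding to $\varphi$ is true in $\tau$. ■

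### Lemma 5

*Proof:* We start with an identity. Let $V$ be an ordered set of size $v\ge1$. List its subsets as $B_0=\emptyset,B_1,\dots,B_{2^v-1}$ in reflected Gray code order. That is, first list the subsets without the last element, recursively, and then list them in reverse with the last element added. Let $z$ assign to each subset a bijection between two fixed sets, and put
$$D(z)=z(B_0)^{-1}z(B_1)\,z(B_2)^{-1}z(B_3)\cdots z(B_{2^v-2})^{-1}z(B_{2^v-1}).$$
Say that $z$ *ignores* $i\in V$ if $z(B)=z(B\cup\{i\})$ for all $B$.

If $z$ ignores some element, then $D(z)$ is the identity. This is clear for $v=1$. For $v>1$ we have $D(z)=D(z_0)D(z_1)^{-1}$, where $z_0$ and $z_1$ give the values of $z$ without and with the last element. If the last element is ignored, then $z_0=z_1$. If another is ignored, both factors are the identity by induction. Therefore, whenever $z$ ignores some element,
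$$z(B_1)\,z(B_2)^{-1}z(B_3)\cdots z(B_{2^v-1})=z(\emptyset).\tag{1}$$

Let $E^+$ consist of all subcells of the cells $e[V_0,\dots,V_l]$ with $e\in E$, where $V_0$ may now be nonempty. It contains both $E$ and $E'$. Call the points of $E$ *old*. For $t\in E^+$, let $V$ be the set of positions holding old points. For $B\subseteq V$, obtain $t^B$ by putting the point $(t|V,\ \text{rank of } i\text{ in }V)$ at each position $i\in B$.

We check that $t^B\in E^+$, and that $t\in E'$ when $V$ is empty. Write $t=e[V_0,\dots,V_l]|R$. If $V_0\not\subseteq R$, insert $V_0\cap R$ at the start of the chain. This changes no entry at a position in $R$, so we may assume $V_0\subseteq R$. In the numbering of $e$, we then have $V=V_0$ and $t|V=e|V_0$. If $V$ is empty, this shows that $t\in E'$. For nonempty $B$, it shows that $t^B=e[V_0\setminus B,V_0,\dots,V_l]|R$.

Extend the given labeling $x$ from $E'$ to $E^+$ by recursion on $v=|V|$:
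$$x(t)=x(t^{B_1})\,x(t^{B_2})^{-1}\,x(t^{B_3})\cdots x(t^{B_{2^v-1}}).$$
All cells on the right have fewer old positions than $t$, and the same vector $\tau$. The product has odd length, so it lies in $\mathrm{Iso}(\tau)$.

We prove $x(t)|R=x(t|R)$ by induction on $v$. For $v=0$ this is given. For $v\geq1$, put $z(B)=x(t^B|R)$ for all $B\subseteq V$. By induction, $x(t)|R$ is the left side of (1).

- If $V\subseteq R$, then $t^B|R=(t|R)^B$. The left side of (1) is then the definition of $x(t|R)$.
- If some $i\in V$ lies outside $R$, then $z$ ignores $i$. By (1), $x(t)|R=z(\emptyset)=x(t|R)$.

Thus $x$ is a labeling of $E^+$, and in particular of $E$. ■

### Lemma 6

*Proof:* We have $|C|\le rs$. There are at most $r2^s(rs+s+1)^s$ features of each arity, and each $P_\tau$ or $Q_\tau$ has at most $rs(rs+s)^s$ objects. Choose $L=(rs)^{O(s^2)}$ bounding these numbers, and also the number of facts that can be formed by applying head relations to that many objects, the positions and the constants. There are at most $(s+1)2^L$ vectors. Below, *small space* means space polynomial in $L$ and the input length.

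*Recognizing possible vectors.* Form a source $K_\tau$ from one copy of each feature that is true in $\tau$, replacing its variables by fresh values. Then $\tau$ is possible exactly when every feature that is false in $\tau$ fails in the chase of $K_\tau$. Indeed, if $\tau=FV(I,\bar a)$ with $I$ legal, then $K_\tau$ maps to $I$ by a homomorphism that fixes $C$ and sends $\#i$ to $a_i$. This extends to the chase, so the false features fail there. Conversely, if they fail in the chase, they fail in a finite legal superset of $K_\tau$, in which the list of positions has vector $\tau$. The test runs in small space.

*The group.* For possible $\tau$, let $m_\tau$ be the number of objects of $P_\tau$ whose support contains all positions. If the corresponding number for $Q_\tau$ differs for some $\tau$, reject. Otherwise number these objects lexicographically on both sides. Every object of $P_\tau$ or $Q_\tau$ now has a name $(R,i)$, where $R$ is its support and $i\le m_{\tau|R}$ is its number after restriction to $R$.

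A family of support-preserving bijections compatible with restriction is then the same as an element of
$$G=\prod_{\tau\text{ possible}}\mathrm{Sym}(m_\tau),$$
where $g\in G$ acts on the names for $\tau$ by $(R,i)\mapsto(R,g_{\tau|R}(i))$. Let $F_\tau$ be the set of all facts formed from the head relations, these names, the positions and $C$. The group $G$ acts on the disjoint union $Z$ of the power sets of the $F_\tau$, and $|Z|=2^{O(L)}$. The fact sets of $P_\tau$ and $Q_\tau$ are points $p_\tau,q_\tau$ of $Z$. A table exists exactly when some $g\in G$ satisfies $gp_\tau=q_\tau$ for all $\tau$.

*Reduction to a stabilizer.* Let $\hat G$ act on $Z\times Z$ and on two extra points $+$ and $-$. It has two kinds of generators. For each transposition $g$ in a factor of $G$, take $(z,z')\mapsto(gz,z')$, fixing the extra points. Also take $(z,z')\mapsto(z',z)$, exchanging the extra points.

The elements of $\hat G$ that move $+$ act as $(z,z')\mapsto(g'z',gz)$, with arbitrary $g,g'\in G$. Such an element fixes $(p_\tau,q_\tau)$ exactly when $gp_\tau=q_\tau$ and $g'q_\tau=p_\tau$. Since we may take $g'=g^{-1}$, a table exists exactly when the pointwise stabilizer of all the pairs $(p_\tau,q_\tau)$ has a generator that moves $+$.

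This stabilizer instance has length $2^{O(L)}$, and each of its bits can be computed in small space. Run the polylogarithmic-space algorithm on it, recomputing input bits as they are needed. The total space is small. ■

### Lemma 7

*Proof:* Replace each function symbol $f$ by two symbols $f^0,f^1$, so that each term $v$ has two copies $v^0,v^1$. Keep the auxiliary rules. In every other rule keep the body, and replace the head as follows.

- $\mathrm{Edge}(v,w)$ becomes $\mathrm{Edge}(v^0,w^0)$ and $\mathrm{Edge}(v^1,w^1)$, in both views.
- $\mathrm{Start}(v)$ becomes $\mathrm{Start}(v^0)$, in both views.
- $\mathrm{Goal}(v)$ becomes $\mathrm{Goal}(v^0)$ in $P$, and $\mathrm{Goal}(v^1)$ in $Q$.
- For every argument $v$ of the head, both views also derive $\mathrm{Node}(v^0)$ and $\mathrm{Node}(v^1)$.

Finally, conjoin the body of each Goal rule with each error, keeping their variables apart. From this conjunction, both views derive both copies of the Goal fact.

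If an error holds, the outputs are equal. On a witness, a Start object is connected to a Goal object in the output of $P$, but not in that of $Q$. In the remaining case, exchange $v^0$ and $v^1$ for all $v$ in those components of the specified graph that contain a Goal object. These components contain no Start object, so this is an isomorphism. It preserves supports. ■

### Theorem 2

*Proof:* For flat views, Theorem 1 and Lemma 6 with $\mathcal H=\{P,Q\}$ give space $2^{\mathrm{poly}(n)}$ on inputs of size $n$. For general views, Lemma 1 gives $r\le2^{2^{\mathrm{poly}(n)}}$ and $s\le2^{\mathrm{poly}(n)}$, and hence space $2^{2^{\mathrm{poly}(n)}}$.

For the lower bounds, fix a deterministic machine using exponential space, or doubly exponential space. From its input one can compute in polynomial time a number $n$ in unary, an alphabet $A$ containing $\triangleright,\square,\top$, and a map $\delta:A^3\to A$ with $\delta(\top,\top,\top)=\top$, as follows. Let $N=2^n$, or $N=2^{2^n}$ respectively. On cyclic words of length $N$, put
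$$\mathrm{next}(w)_i=\delta(w_{i-1},w_i,w_{i+1}).$$
Then the input is accepted exactly when iteration from $\triangleright\square^{N-1}$ reaches $\top^N$. This is the usual encoding of configurations: the finite control writes the input, and $\top$ spreads from the accepting state.

We construct a graph specification that has a witness exactly in this case. Lemma 7 then completes the proof, since both complexity classes are closed under complement.

*Addresses.* We need tests Zero$(x)$, Last$(x)$, Eq$(x,y)$ and Succ$(x,y)$, expressing $x=0$, $x=N-1$, $x=y$ and $y=x+1$.

In the flat case, an address is an $n$-tuple. It denotes a number if its entries are the constants 0 and 1. Succ says that $x=(\bar z,0,1,\dots,1)$ and $y=(\bar z,1,0,\dots,0)$ for some common prefix $\bar z$. Thus if one of its arguments denotes a number, so does the other. Each test is a disjunction of at most $n$ systems of equations. Each rule or error below uses a bounded number of tests, so splitting into cases and substituting eliminates them at polynomial cost.

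In the general case, an address is a single value. At level 0, the constants 0 and 1 denote themselves. At level $i+1$, a value $x$ denotes the string $\alpha\beta$ if the source has a fact $\mathrm{Halves}(x,x_0,x_1)$ such that $x_0,x_1$ denote $\alpha,\beta$ at level $i$. The level 0 tests are given by rules with empty bodies. Writing $X$ for $\mathrm{Halves}(x,x_0,x_1)$ and $Y$ for $\mathrm{Halves}(y,y_0,y_1)$, define
$$\begin{aligned}
\mathrm{Zero}_{i+1}(x)&\leftarrow X,\mathrm{Zero}_i(x_0),\mathrm{Zero}_i(x_1)\\
\mathrm{Last}_{i+1}(x)&\leftarrow X,\mathrm{Last}_i(x_0),\mathrm{Last}_i(x_1)\\
\mathrm{Eq}_{i+1}(x,y)&\leftarrow X,Y,\mathrm{Eq}_i(x_0,y_0),\mathrm{Eq}_i(x_1,y_1)\\
\mathrm{Succ}_{i+1}(x,y)&\leftarrow X,Y,\mathrm{Eq}_i(x_0,y_0),\mathrm{Succ}_i(x_1,y_1)\\
\mathrm{Succ}_{i+1}(x,y)&\leftarrow X,Y,\mathrm{Succ}_i(x_0,y_0),\mathrm{Last}_i(x_1),\mathrm{Zero}_i(y_1)\\
\mathrm{Neq}_{i+1}(x,y)&\leftarrow X,Y,\mathrm{Neq}_i(x_b,y_b),\mathrm{Eq}_i(x_{1-b},x_{1-b}),\mathrm{Eq}_i(y_{1-b},y_{1-b})
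\end{aligned}$$
for $b=0,1$, where Neq expresses that two strings differ. By induction, each test holds exactly when its arguments denote some strings in the named relation. We use level $n$, and declare $\mathrm{Neq}_n(x,x)$ an error. In the absence of errors, each address therefore denotes at most one number.

*The specification.* The source has relations $\mathrm{Step}(u,v)$ and $\mathrm{Sym}_a(u,x)$ for $a\in A$. We use three abbreviations.

- $\mathrm{Has}_a(u,x)$ means $\mathrm{Sym}_a(u,x'),\mathrm{Eq}(x',x)$, with $x'$ fresh.
- $\mathrm{Both}(u,v,x)$ means $\mathrm{Step}(u,v),\mathrm{Has}_a(u,x),\mathrm{Has}_b(v,x)$ for some $a,b\in A$.
- $\mathrm{Adj}(x,y)$ means either $\mathrm{Succ}(x,y)$, or $\mathrm{Last}(x)$ and $\mathrm{Zero}(y)$.

With two constants *ini* and *fin*, the rules are:

```
Edge(hub(u), link(u,v,x))       <-  Both(u,v,x), Zero(x)
Edge(link(u,v,x), link(u,v,y))  <-  Both(u,v,x), Both(u,v,y), Succ(x,y)
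Edge(link(u,v,x), hub(v))       <-  Both(u,v,x), Last(x)
Start(hub(ini))                 <-
Goal(hub(fin))                  <-
```

The errors are:

1. $\mathrm{Has}_a(u,x),\mathrm{Has}_b(u,x)$, for $a\ne b$.
2. $\mathrm{Step}(u,v),\mathrm{Adj}(x,y),\mathrm{Adj}(y,z),\mathrm{Has}_a(u,x),\mathrm{Has}_b(u,y),\mathrm{Has}_c(u,z),\mathrm{Has}_d(v,y)$, for $d\ne\delta(a,b,c)$.
3. $\mathrm{Has}_a(ini,x),\mathrm{Zero}(x)$, for $a\ne\triangleright$.
4. $\mathrm{Has}_a(ini,y),\mathrm{Succ}(x,y)$, for $a\ne\square$.
5. $\mathrm{Has}_a(fin,x)$, for $a\ne\top$.

An accepting run gives a witness. Name its words by distinct values, from *ini* to *fin*, and record their symbols and steps. In the general case, include one value for each bit string of length $2^i$, $i\le n$, with the corresponding Halves facts.

Conversely, in a witness take a simple path from $\mathrm{hub}(ini)$ to $\mathrm{hub}(fin)$. Between two consecutive hubs, it uses links for a single pair $(u,v)$. These hubs are distinct, so they are $\mathrm{hub}(u)$ and $\mathrm{hub}(v)$, in some order. The addresses of the links run between $0$ and $N-1$ in steps of $\pm1$, and so include every number. Thus $u$ and $v$ each have a symbol at every position. By error 1 they describe unique words $w_u,w_v$, and by error 2 we have $w_v=\mathrm{next}(w_u)$.

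By errors 3–5, the words at the two ends of the path are $\triangleright\square^{N-1}$ and $\top^N$. Since $\top^N$ is fixed by next, a word $w$ reaches it exactly when $\mathrm{next}(w)$ does. This property passes along the path regardless of the direction of each step. Hence the input is accepted. ■

### Theorem 3

*Proof:* Take a deterministic two-counter machine with initial state $q_0$, and a halting state $q_h$ that has no instruction. The source relation is $\mathrm{Pred}$, keyed on its first column. Use the states as binary function symbols.

If state $q$ increments the first counter and moves to $q'$, include
$$\mathrm{Edge}(q(x,y),q'(x',y))\leftarrow\mathrm{Pred}(x',x),\mathrm{Pred}(z,y).$$
If $q$ moves to $q'$ when the first counter is zero, and otherwise decrements it and moves to $q''$, include
$$\mathrm{Edge}(q(0,y),q'(0,y))\leftarrow\mathrm{Pred}(z,y),$$
$$\mathrm{Edge}(q(x',y),q''(x,y))\leftarrow\mathrm{Pred}(x',x),\mathrm{Pred}(z,y).$$
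Treat the second counter symmetrically. Add the fact $\mathrm{Start}(q_0(0,0))$ and the rule $\mathrm{Goal}(q_h(x,y))\leftarrow\mathrm{Pred}(z,x),\mathrm{Pred}(z',y)$. The only error is $\mathrm{Pred}(0,x)$.

If the machine halts, a sufficiently long chain $\mathrm{Pred}(1,0),\mathrm{Pred}(2,1),\dots$ is a witness satisfying the key.

Conversely, take a witness satisfying the key. Say that a value has *height* $i$ if $i$ Pred-steps lead from it to 0. Heights are unique, because Pred is a partial function undefined at 0. For each fact $\mathrm{Pred}(x',x)$, if either value has a height then both do, and that of $x'$ is larger by one. Hence every object connected to Start denotes a configuration, and every edge between such objects is a step of the machine. By determinism, the two ends of a step either both lead to halting or both do not. A path to Goal therefore shows that the machine halts.

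By Lemma 7, the resulting flat views are equivalent under the key exactly when the machine does not halt. ■

### Theorem 4

*Proof:* (a) Take $L=2^{\mathrm{poly}(n)}$ as in the proof of Lemma 6, so that $|E_0|\le(s+1)2^L$. A cell has at most $s^s$ chains starting from $\emptyset$, and at most $2^s$ subcells. Hence $|E_{s+1}|\le(2s)^{s(s+1)}|E_0|$. Without dependencies, $K_\tau$ is its own chase. Each $K_e$ can therefore be a copy of $K_\tau$, which has at most $sL$ facts. This gives the size bound, and Theorem 1(c) gives the separation.

(b) Apply the flat construction of Theorem 2, with $N=2^n$, to the following fixed machine on a cyclic tape. It marks its first cell, counts in binary on the other $N-1$ cells, and accepts on overflow. Its run passes through more than $2^{N-1}$ distinct words. The views given by Lemma 7 are inequivalent and have size $\mathrm{poly}(n)$.

The words that reach $\top^N$ form a tree rooted at $\top^N$, in which the parent of $w$ is $\mathrm{next}(w)$. Any witness yields a walk in this tree from the initial word to the root. Such a walk uses every step of the run, and distinct steps require distinct Step facts. Every witness therefore has at least $2^{N-1}$ facts. On all other sources the outputs are locally isomorphic, by Lemma 7. ■
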